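# Dynamic network mirrors under an overspecified embedding dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering dynamic networks by mirror distance requires embedding every snapshot in a common dimension, which is unknown in practice. We determine how far this dimension can exceed the true one. For dynamic block models with $n$ vertices, edge density $\rho$ and $T$ time points, the embeddings and their pairwise distances become inconsistent once the number $k$ of spurious dimensions reaches $\sqrt{n\rho}$. We show that the sharp threshold for the mirror and for exact recovery of the clusters is instead $\min\{T\sqrt{n\rho},(n^2\rho)^{1/3}\}$, and that the known error rate is unchanged for $k=O(\min\{T,n^{1/3}\})$. We also identify the bias of the mirror, including its constant. The same upper bounds hold for a class of dense random dot product graphs, whereas a vanishing fraction of high-degree vertices can bring the threshold back to $\sqrt{n\rho}$.

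*Keywords:* multiple dynamic networks, Euclidean mirror, spectral embedding, model misspecification

## 1 Introduction

A dynamic network records how the connections among a set of objects change over time, and its Euclidean mirror summarizes this change as a low-dimensional curve [2]. Mirrors support a range of inference tasks. For example, [6] use them to localize changepoints; [7] study the effect of misaligned vertices; [10] construct related trajectories from a joint embedding; and Zheng, Athreya, Zlatic, Clayton and Priebe [19] propose Dynamic Network Clustering through Mirror Distance (DNCMD), which groups dynamic networks by comparing their mirrors. In this paper we study DNCMD when its embedding dimension is too large.

The connectome experiment in [19] gives a motivating example. It involves 143 dynamic networks with 160 time points each, and one embedding dimension has to serve all of these snapshots. A dimension that is too small discards signal, so it is tempting to choose generously. The guarantees in [19], however, assume that the dimension is exactly right. Every extra coordinate adds noise to the Procrustes distances between snapshots, and it also gives the Procrustes alignment more freedom to fit that noise. We ask how many spurious dimensions the mirror can tolerate.

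Earlier work on overspecification concerns a single network. [11] show that a fixed upper bound on the rank suffices for consistent community detection. [17] show that an overspecified embedding remains consistent, at a slower rate. For Procrustes distances, [15] quantify the bias from aligning independent Gaussian samples using the quarter-circle law, and [5] study distances between subspaces of varying dimension. The effect of additive high-dimensional noise on classical multidimensional scaling (CMDS) is analyzed in [14]. To our knowledge, no earlier result covers mirrors built from overspecified embeddings.

The mirror turns out to be much more robust than the embeddings and distances from which it is computed. For dynamic block models, the ranges of the number $k$ of spurious dimensions are as follows, and each is sharp.

| Property | Range of $k$ |
|---|---|
| Embeddings and pairwise distances are consistent | $o(\sqrt{n\rho})$ |
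| The mirror retains the error rate of [19] | $O(\min\{T,n^{1/3}\})$ |
| The mirror is consistent and clusters are recovered | $o(\min\{T\sqrt{n\rho},(n^2\rho)^{1/3}\})$ |

A long time series therefore tolerates a dimension almost as large as the cube root of the number of edges in a snapshot. Double centering removes most of the noise in the distances. What remains is a diagonal bias, diluted by $T$, and a gain from aligning noise with noise, which is not diluted. We compute both terms. The second can create a coordinate of the estimated mirror that is absent from the true one.

The paper is organized as follows. Section 2 gives the model and Section 3 the algorithm. Section 4 presents the error bounds, the expansion of the bias, and the sharp thresholds. Section 5 works out examples, and Section 6 discusses open cases. Proofs are in the supplementary material.

### 1.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. For matrices of equal size, $\operatorname{dist}(X,Y)=\min_O\|XO-Y\|_F$ over orthogonal $O$. For a random variable or matrix, $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. Limits are as $n\to\infty$, and $\rho$, $T$, $k$ may depend on $n$. The symbols $\lesssim$, $\asymp$, $O$ and $o$ are uniform over time points and networks. A bound holds with high probability if, for every fixed $C$, it fails with probability $O(n^{-C})$, where its constants may depend on $C$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability.

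## 2 Model

We use the model of [19] with deterministic latent positions. A dynamic network consists of independent adjacency matrices $A_1,\dots,A_T$ on $n$ common vertices, with $T\ge2$. Snapshot $t$ is a random dot product graph with latent positions $X_t\in\mathbb R^{n\times d}$. It has no loops, and its edges are independent with probabilities given by $P_t=X_tX_t^\top$. Let $\rho\in(0,1]$ be the sparsity factor and put
$$q=\sqrt{n\rho}.$$

**Assumption 1.** The dimension $d$ is fixed, $n\rho/\log n\to\infty$, the entries of $P_t$ are $O(\rho)$, and $\lambda_d(P_t)\gtrsim n\rho$.

**Definition 1 (Mirror).** Let $D_{st}=n^{-1/2}\operatorname{dist}(X_s,X_t)$, $J=I-\mathbf 1\mathbf 1^\top/T$ and $B=-\frac12JD^{\circ2}J$, where the square is entrywise. The mirror $M\in\mathbb R^{T\times r}$ consists of the $r$ leading eigenvectors of $B$, scaled by the square roots of the positive parts of their eigenvalues.

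**Assumption 2.** The dimension $r$ is fixed, and $\|B\|\asymp\lambda_r(B)\asymp\lambda_r(B)-\lambda_{r+1}(B)\asymp\lambda$ for some $\lambda>0$.

In the clustering problem there are $m$ dynamic networks in $K$ clusters. Networks in the same cluster share the matrix $D$. Networks $\ell,\ell'$ in different clusters satisfy $T^{-1/2}\operatorname{dist}(M^{(\ell)},M^{(\ell')})\ge c_\star$.

Our strongest bounds require that the noise eigenvectors not concentrate on a few vertices. We consider two classes with this property.

**Definition 2 (Regular dynamic network).** A dynamic network satisfying Assumption 1 is *regular* if $(P_t)_{ij}(1-(P_t)_{ij})\asymp\rho$ and one of the following holds.

(a) It is a *dynamic block model*: for each $t$, the rows of $X_t$ take exactly $d$ values, each on $\gtrsim n$ vertices. The values and the partition may change arbitrarily with $t$.

(b) It is *dense with bounded profile*: $\rho=1$, and the solution of
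$$\frac1{g_i(z)}+\frac1n\sum_j\operatorname{Var}((A_t)_{ij})\,g_j(z)=z,\qquad \operatorname{Im}g_i(z)<0<\operatorname{Im}z, \tag{2.1}$$
is bounded uniformly in $i$, $z$, $t$ and $n$.

The condition in (b) is the standard one for Wigner-type matrices. It holds, for example, for piecewise $1/2$-Hölder variance profiles [1].

## 3 Algorithm

We run DNCMD in dimension $d+k$, where $0\le k\le n-d$. The algorithm is given only the sum $d+k$.

**Algorithm 1 (DNCMD [19] in dimension $d+k$).**

1. Embed each snapshot as $\hat Y_t\in\mathbb R^{n\times(d+k)}$, whose columns are the eigenvectors for the $d+k$ largest eigenvalues of $A_t$, scaled by $|\lambda_j(A_t)|^{1/2}$.
2. For each network, form $\hat D_{st}=n^{-1/2}\operatorname{dist}(\hat Y_s,\hat Y_t)$. Compute $\hat B$ and $\hat M$ from $\hat D$ as in Definition 1.
3. Apply single, complete or average linkage to the distances $T^{-1/2}\operatorname{dist}(\hat M^{(\ell)},\hat M^{(\ell')})$, and stop at $K$ clusters.

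Eigenvalues are ordered algebraically. In each eigenspace we take a uniformly random orthonormal basis, so that ties are broken without reference to vertex labels.

For the analysis, write $\hat Y_t=[\hat X_t,\hat Z_t]$, where $\hat X_t$ has $d$ columns and $\hat Z_t$ has the $k$ spurious columns. Let $\hat U_t$ and $\hat V_t$ be the corresponding matrices of unit eigenvectors.

## 4 Theoretical Results

Two parameters govern the effect of the spurious dimensions:
$$\theta=\frac{k}{T\sqrt{n\rho}},\qquad \kappa=\frac{k^{3/2}}{n\sqrt\rho}.$$
We first bound the error in $\hat B$ and deduce guarantees for the mirror and the clustering.

**Theorem 1.** *Under Assumption 1, for all $T$ and $k$,*
$$\frac{\|\hat B-B\|_{L^2}}{T\rho}\lesssim\frac1{q^{1/2}}+\frac kq .$$
*If the dynamic network is regular, then*
$$\frac{\|\hat B-B\|_{L^2}}{T\rho}\lesssim\frac1q+\theta+\kappa .$$

**Theorem 2.** *Suppose all $m$ dynamic networks are regular and satisfy Assumption 2. Then each estimated mirror satisfies*
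$$\big\|T^{-1/2}\operatorname{dist}(\hat M,M)\big\|_{L^2}\lesssim\psi_n:=\frac{T^{1/2}(n\rho)^{1/2}}{n\lambda^{1/2}}\Big(1+\frac kT+\frac{k^{3/2}}{n^{1/2}}\Big),$$
*and Algorithm 1 returns the true partition with probability $1-O(m\psi_n^2/c_\star^2)$. Under Assumptions 1 and 2 alone, the same holds with the last factor of $\psi_n$ replaced by $q^{1/2}+k$.*

The first factor of $\psi_n$ is the rate proved in [19] for $k=0$. It is therefore preserved, in mean square, for up to $\min\{T,n^{1/3}\}$ spurious dimensions. The term $k/T$ shows that additional time points protect against overspecification.

### 4.1 The bias of the estimated mirror

For a block model snapshot, let $\pi_a$ be the proportion of vertices in block $a$, and let $\rho S_{ab}$ be the variance of an edge between blocks $a$ and $b$. Put $(\mathcal Sy)_a=\sum_bS_{ab}\pi_by_b$.

**Definition 3 (Spectral edge and edge profile).** The *spectral edge* of the snapshot is
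$$R=\min_{y\in(0,\infty)^d}\ \max_a\ \{1/y_a+(\mathcal Sy)_a\}. \tag{4.1}$$
With $y$ the minimizer, the *edge profile* is the positive vector $\omega$ satisfying $\omega_a=y_a^2(\mathcal S\omega)_a$ and $\sum_a\pi_a\omega_a=1$. For a vertex $i$ in block $a$ we write $\omega(i)=\omega_a$.

Existence and uniqueness are shown in the proof of Lemma 2. The spurious eigenvalues are close to $qR$, and $\omega$ describes how their eigenvectors distribute mass over the vertices. Define the $T\times T$ matrix
$$\Phi_{st}=\frac8{3\pi}\Big(R_sR_t\cdot\frac1n\sum_{i=1}^n\omega_s(i)\,\omega_t(i)\Big)^{1/2}.$$

**Theorem 3.** *Consider a dynamic block model. Suppose $n\rho/\log^4n\to\infty$ and $k\le n^{1-\epsilon_0}$ for some fixed $\epsilon_0\in(0,1)$. Then, for arbitrary $T$,*
$$\frac{\hat B}{T\rho}=\frac{B}{T\rho}+\theta\,J\operatorname{diag}(R_1,\dots,R_T)J+\kappa\,\frac{J\Phi J}{T}+E,$$
*where $\|E\|_{L^2}=O(1/q)+o(\theta+\kappa)$.*

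The term in $\theta$ comes from the perfect alignment of each snapshot's noise with itself. The term in $\kappa$ comes from the best alignment of the noise in two different snapshots. The constant $8/(3\pi)$ is the mean of the quarter-circle law, as in the Gaussian calculation of [15]. Our main task is to establish this law for eigenvectors at the spectral edge of sparse graphs with unequal degrees.

**Remark 1.** In the setting of Theorem 3, let $k\ge1$ and $s\ne t$. Lemma 2(a) and (A.2)–(A.4) below give
$$\frac{\operatorname{dist}(\hat Y_t,[X_t,0])^2}{n\rho}=(R_t+o_P(1))\frac kq,\qquad \frac{\hat D_{st}^2-D_{st}^2}{\rho}=(R_s+R_t+o_P(1))\frac kq+O_P(1/q).$$
The lower bound in the first identity holds because $\|\hat Z_t\|_F$ is the distance from $\hat Y_t$ to the matrices of rank at most $d$. Thus the embeddings and distances are consistent exactly when $k=o(q)$. When $k/q\to\infty$ and $\theta+\kappa\to0$, each off-diagonal entry of $\hat D$ is dominated by noise, yet $\hat B$ is consistent.

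### 4.2 Sharp thresholds

We now take mirrors and separations on the scale of the latent positions. Call a collection of dynamic block models *well separated* if $m$ is fixed, Assumption 2 holds with $\lambda\asymp T\rho$, and $c_\star\gtrsim\sqrt\rho$.

**Theorem 4.** *Fix sequences $\rho$, $T$ and $k$ as in Theorem 3. The following are equivalent.*

1. $k=o(\min\{T\sqrt{n\rho},\,(n^2\rho)^{1/3}\})$.
2. *In every well separated collection, $\operatorname{dist}(\hat M,M)/\|M\|_F\to0$ in probability for each network.*
3. *For every well separated collection, Algorithm 1 returns the true partition with probability tending to one.*

*Moreover, if $k/\min\{T,n^{1/3}\}\to\infty$, there is such a network with $\operatorname{dist}(\hat M,M)/\|M\|_F\gtrsim\min\{1,\theta+\kappa\}$ with probability tending to one.*

In this setting the rate of [19] corresponds to relative error $1/q$. The last statement shows that the range $k=O(\min\{T,n^{1/3}\})$ for preserving it cannot be enlarged.

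Regularity cannot be dropped, even when all edge probabilities have the same order.

**Proposition 1.** *Suppose $\rho\to0$, $n\rho/\log n\to\infty$, $k\gtrsim q$ and $k=o(n)$. For any $T$, there is a dynamic network with $d=r=1$ and $(P_t)_{ij}\asymp\rho$, satisfying Assumptions 1 and 2 with $\lambda\asymp T\rho$, such that*
$$\|\hat M\|_F^2/\|M\|_F^2-1\gtrsim k/q$$
*with probability tending to one.*

The construction gives $k$ vertices an expected degree that is a large constant multiple of the others. The spurious eigenvectors concentrate on these vertices at every time point, so they can be aligned far better than delocalized vectors. Together with Theorem 2, this shows that $\sqrt{n\rho}$ is the sharp threshold without regularity, however large $T$ is.

## 5 Examples

**A line becomes a parabola.** Let $\rho\to0$ and $X_t=\sqrt\rho\,x_t\mathbf 1$ with $x_t=1+t/T$. The snapshots are Erdős–Rényi graphs of increasing density, and the true mirror is a line segment. Here $\omega_t=1$ and $R_t=2x_t+o(1)$. In the setting of Theorem 3, suppose $\theta\to0$ and $\kappa\to\kappa_0\in(0,\infty)$. By that theorem and (A.7) below, the estimated mirror with $r=2$, divided by $\sqrt\rho$, approaches
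$$\Big(x_t,\ \sqrt{\tfrac{16\kappa_0}{3\pi}\,x_t}\Big),\qquad t=1,\dots,T,$$
in root mean square, up to a rigid motion. The scree plot of $\hat B$ then shows two clear dimensions, although the second is produced entirely by the alignment step.

**Cancellation.** Suppose $(\mathcal S\mathbf 1)_a=s^2$ for all blocks and all time points. Then $R_t=2s$ and $\omega_t=1$, so $J\Phi J=0$. Such a network retains a consistent $\hat B$ when $\theta\to0$ and $\kappa=O(1)$. Thus Theorem 4 describes the class as a whole, and special networks can tolerate more.

## 6 Conclusion and Discussion

We have determined how many spurious dimensions DNCMD tolerates in dynamic block models, and how the mirror is distorted beyond that point. For long time series, the limit is set by overfitting in the Procrustes alignment. The much larger noise in the individual distances is mostly removed by centering.

Several cases remain open. For sparse networks with continuously varying latent positions, we prove only the first bound of Theorem 1. For dense networks with bounded profile, we prove the improved bound but not the expansion. Theorems 3 and 4 do not cover $k$ proportional to $n$, where the spurious eigenvectors reach the bulk of the spectrum. Finally, our bounds are in mean square, and tail bounds would improve the dependence on $m$ in Theorem 2.

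---

# Supplementary Material

## A Proof of Main Results

We use the following published results, stated in the special cases needed.

**(K1)** [13, Theorem 5.2]. If $A$ has independent edges on $n$ vertices and $\Delta\ge\max\{n\max_{ij}\mathbb EA_{ij},\log n\}$, then $\|A-\mathbb EA\|\lesssim\sqrt\Delta$ with high probability. The constant depends only on the exponent in the failure probability.

**(K2)** [18, Lemma 5.4]. If $X$ has full column rank and $Y$ has the same size, then
$$\operatorname{dist}(Y,X)^2\le\frac{\|YY^\top-XX^\top\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(X)^2}.$$

**(K3)** (The sharp concentration inequality of [4], with Lehner's formula [12].) Let $H_0$ be symmetric with independent centered entries bounded by $1/q$ and variances $s_{ij}\lesssim1/n$, where $q\ge\log^2n$. For deterministic $h\in\mathbb R^n$ and $x\in(0,\infty)^n$, with high probability,
$$\lambda_1(H_0+\operatorname{diag}h)\le\max_i\Big\{h_i+\frac1{x_i}+\sum_js_{ij}x_j\Big\}+O\Big(\frac{\log^{3/4}n}{n^{1/4}}+\frac{\log^{2/3}n}{q^{1/3}}\Big).$$

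**(K4)** (Square-root edge, rigidity and the anisotropic law of [1].) In the setting of Definition 2(b), let $H_0=(A-\mathbb EA)/\sqrt n$. Then $g_i(z)=\int(z-x)^{-1}\nu_i(dx)$ for probability measures with a common support, whose right endpoint is $R\asymp1$. There is $c>0$ such that the following holds for $n^{1/3}\le j\le cn$, $\eta=(j/n)^{2/3}$ and $z=R+\mathrm i\eta$. We have $|\operatorname{Im}g_i(z)|\asymp\sqrt\eta$. For fixed $\epsilon>0$ and deterministic unit vectors $u,v$, with high probability,
$$\max_{l\le2j}|\lambda_l(H_0)-R|\lesssim\eta,\qquad \big|u^\top\big((z-H_0)^{-1}-\operatorname{diag}g(z)\big)v\big|\le n^\epsilon\sqrt{\eta/j}.$$

**(K5)** [8]. For independent variables $\xi_j$ with an independent copy $\xi'_j$, and a universal constant $C$,
$$\mathbb P\Big(\Big|\sum_{j\ne l}a_{jl}\xi_j\xi_l\Big|>x\Big)\le C\,\mathbb P\Big(C\Big|\sum_{j\ne l}a_{jl}\xi_j\xi'_l\Big|>x\Big).$$

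### A.1 Proof of Theorem 1

Let $F_{st}=\|X_s^\top X_t\|_*$ and $\hat F_{st}=\|\hat Y_s^\top\hat Y_t\|_*$. Since $\operatorname{dist}(X,Y)^2=\|X\|_F^2+\|Y\|_F^2-2\|X^\top Y\|_*$ and $J\mathbf 1=0$,
$$\frac{\hat B-B}{T\rho}=\frac{J(\hat F-F)J}{Tq^2}. \tag{A.1}$$

Let $U_t$ be an orthonormal basis of the range of $P_t$. By (K1), the event $\mathcal E_t=\{\|A_t-P_t\|\le Cq\}$ has probability $1-O(n^{-10})$. On this event, Weyl's inequality, (K2) and the Davis–Kahan theorem give
$$\|\hat X_t\|\lesssim q,\quad\|\hat Z_t\|\lesssim q^{1/2},\quad\operatorname{dist}(\hat X_t,X_t)\lesssim1,\quad\|\hat U_t\hat U_t^\top-U_tU_t^\top\|\lesssim1/q. \tag{A.2}$$
In particular $\|U_t^\top\hat V_t\|\lesssim1/q$. We always have $\|\hat Y_t\|_F^2\le\|A_t\|_*\le n^{3/2}$. Hence events of probability $O(n^{-10})$ contribute $o(1)$ to the $L^2$ norm of every entry considered below.

Split $\hat Y_s^\top\hat Y_t$ into its diagonal and off-diagonal blocks. The nuclear norm is additive over diagonal blocks, and $\|\hat X_s^\top\hat X_t\|_*=F_{st}+O(q)$ by (A.2). Thus, on $\mathcal E_s\cap\mathcal E_t$,
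$$\hat F_{st}-F_{st}=\|\hat Z_s^\top\hat Z_t\|_*+e_{st},\qquad |e_{st}|\lesssim q+q^{3/2}\big(\|\hat V_s^\top\hat U_t\|_*+\|\hat V_t^\top\hat U_s\|_*\big). \tag{A.3}$$
Here $\|\hat Z_s^\top\hat Z_t\|_*\lesssim kq$ and $|e_{st}|\lesssim q^{3/2}$. Bounding the spectral norm in (A.1) by the Frobenius norm proves the first claim.

Now suppose the network is regular. For $s=t$ the last two norms in (A.3) vanish. For $s\ne t$, condition on one snapshot and apply Lemma 1 below to the other, with $p=d$ and with $p=k$. Since $q\le\sqrt n$,
$$\|e_{st}\|_{L^2}\lesssim q\Big(1+\frac{k^{1/2}}{n^{1/4}}\Big),\qquad \big\|\,\|\hat Z_s^\top\hat Z_t\|_*\big\|_{L^2}\lesssim q\Big(1+\frac{k^{3/2}}{n^{1/2}}\Big)\quad(s\ne t). \tag{A.4}$$
Therefore $\hat F-F$ is the sum of two matrices. The first is $\operatorname{diag}(\|\hat Z_t\|_F^2\mathbb 1_{\mathcal E_t})$, with spectral norm $O(kq)$. The entries of the second have $L^2$ norm $O(q+qk^{3/2}n^{-1/2})$. Substitution in (A.1) proves the second claim. ∎

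**Lemma 1.** *Consider a snapshot of a regular network, and let $k'=\max\{k,\lceil n^{1/3}\rceil\}$. For deterministic $W\in\mathbb R^{n\times p}$ with orthonormal columns,*
$$\big\|\,\|\hat V^\top W\|_*\big\|_{L^2}\lesssim q^{-1}+p\sqrt{k'/n}.$$

*Proof.* **Block models.** We use exchangeability of vertices, as in the isotropic estimates of [3]. Let the blocks be $I_a$, with sizes $n_a$, and let a subscript $a$ denote restriction to the rows in $I_a$. Suppose $V$ is deterministic and its rows sum to zero in each block. Let $\Pi$ permute each block uniformly and independently.

Two distinct rows of $(\Pi V)_a$ have expected inner product $-\|V_a\|_F^2/(n_a(n_a-1))$. Different blocks make independent centered contributions to $(\Pi V)^\top W$. Writing $w_i$ for the rows of $W$, we obtain
$$\mathbb E\|(\Pi V)^\top W\|_F^2=\sum_a\frac{\|V_a\|_F^2}{n_a-1}\Big(\|W_a\|_F^2-\frac1{n_a}\Big\|\sum_{i\in I_a}w_i\Big\|^2\Big)\le\sum_a\frac{\|V_a\|_F^2\|W_a\|_F^2}{n_a-1}. \tag{A.5}$$

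The matrix $UU^\top$ averages over blocks. Thus $V=(I-UU^\top)\hat V$ has zero block sums, and it has the same law as $\Pi V$. By (A.5), $\mathbb E\|V^\top W\|_*^2\le p\,\mathbb E\|V^\top W\|_F^2\lesssim p^2k/n$. The remainder satisfies $\|\hat V^\top UU^\top W\|_*\lesssim1/q$ on $\mathcal E$.

**Dense networks.** The claim is trivial if $k'\gtrsim n$, so assume $k'/n$ is at most a small constant. Take $j=k'$ in (K4), and write $P/q=U\Theta U^\top$. Put $G_0=(z-H_0)^{-1}$ and
$$G=(z-H_0-P/q)^{-1}=G_0+G_0U(\Theta^{-1}-U^\top G_0U)^{-1}U^\top G_0. \tag{A.6}$$

The integral representation gives $\operatorname{Re}g_i(z)\ge0$. Equation (2.1) and boundedness give $|g_i(z)|\gtrsim1$. As $\eta$ is small, it follows that $\operatorname{Re}g_i(z)\asymp1$. Since $\|\Theta^{-1}\|\lesssim1/q$, the real matrix $\Theta^{-1}-U^\top\operatorname{diag}(\operatorname{Re}g)U$ has a bounded inverse.

Fix a real unit vector $w$. By (K4), each of $w^\top G_0w$, $w^\top G_0U$ and $U^\top G_0U$ changes by $O(\sqrt\eta)$ when $G_0$ is replaced by $\operatorname{diag}(\operatorname{Re}g)$. Hence (A.6) gives $|\operatorname{Im}w^\top Gw|\lesssim\sqrt\eta$ with high probability.

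The matrices $A/q$ and $H_0+P/q$ differ by a diagonal matrix of norm $O(n^{-1/2})=o(\eta)$. By interlacing and (K4), every unit vector $v$ in the range of $\hat V$ therefore satisfies $\|G^{-1}v\|\lesssim\eta$. Consequently
$$\|\hat V^\top w\|^2\lesssim\eta^2\|Gw\|^2=\eta\,|\operatorname{Im}w^\top Gw|\lesssim\eta^{3/2}=k'/n.$$
Sum over the columns of $W$ and use $\|\cdot\|_*\le\sqrt p\,\|\cdot\|_F$. ∎

### A.2 Proof of Theorem 2

Under Assumption 2 we have the deterministic bound
$$\operatorname{dist}(\hat M,M)\lesssim\|\hat B-B\|/\sqrt\lambda. \tag{A.7}$$
Indeed, if $\|\hat B-B\|\le c\lambda$ for a small constant $c$, the Davis–Kahan theorem gives $\|\hat M\hat M^\top-MM^\top\|\lesssim\|\hat B-B\|$. This difference has rank at most $2r$, so (K2) yields (A.7). Otherwise,
$$\|\hat M\|_F+\|M\|_F\lesssim(\lambda+\|\hat B-B\|)^{1/2}\lesssim\|\hat B-B\|/\sqrt\lambda.$$

Theorem 1 now gives the error bounds. By Markov's inequality and a union bound, all $m$ normalized mirror errors are below $c_\star/4$ with probability $1-O(m\psi_n^2/c_\star^2)$. On this event, estimated distances are below $c_\star/2$ within clusters and above $c_\star/2$ between clusters. Each of the three linkages then returns the true partition. ∎

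### A.3 Proof of Theorem 3

The case $k=0$ is covered by Theorem 1. Let $k\ge1$ and put $b_n=qk^{3/2}n^{-1/2}$. By (A.4), $\|e_{st}\|_{L^2}=O(q)+o(b_n)$. We claim that for $s\ne t$,
$$\big\|\,\|\hat Z_s^\top\hat Z_t\|_*-b_n\Phi_{st}\big\|_{L^2}=O(q)+o(b_n). \tag{A.8}$$
For $k<n^{1/3}$ this follows from (A.4), because $b_n\le q$.

For $k\ge n^{1/3}$, apply Lemma 2 below with $\gamma=\epsilon_0/7$. At time $s$, take $h$ to be each block indicator in turn. At time $t$, take $h_i=\omega_s(i)$. With high probability, the matrices $V=(I-U_sU_s^\top)\hat V_s$ and $W=\hat V_t$ then satisfy the hypotheses of Lemma 3 for the blocks at time $s$, with
$$\mu\asymp n^\gamma,\qquad\sigma^2=n^{-1}\sum_i\omega_s(i)\omega_t(i).$$
Here we used $\|V-\hat V_s\|\lesssim1/q$, and the fact that subtracting block means at most doubles the largest row norm. Lemma 2(a) also gives
$$\|\hat Z_s^\top\hat Z_t\|_*=q\big(\sqrt{R_sR_t}+o(1)\big)\big(\|V^\top W\|_*+O(1)\big).$$
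The pair $(V,W)$ has the same law as $(\Pi V,W)$ for an independent uniform block permutation $\Pi$. Conditioning on $(V,W)$ and applying Lemma 3 proves (A.8).

On the diagonal, Lemma 2(a) gives $\|\hat Z_t\|_F^2=kq(R_t+o(1))$ with high probability, while $b_n\Phi_{tt}=o(kq)$. Hence
$$\hat F-F=kq\operatorname{diag}(R_t)+b_n\Phi+E_1+E_2.$$
Here $E_1$ is diagonal with $\|E_1\|=o(kq)$ surely. The matrix $E_2$ absorbs the exceptional events, and its entries have $L^2$ norm $O(q)+o(b_n)$. The theorem follows from (A.1). ∎

**Lemma 2.** *Consider a block model snapshot with $n\rho/\log^4n\to\infty$ and $1\le k=o(n)$. Fix $\gamma\in(0,1)$, and let $h\in\mathbb R^n$ be deterministic with $\|h\|_\infty\lesssim1$. With high probability:*

*(a) $\max_{d<j\le d+k}|\lambda_j(A)/q-R|=o(1)$;*

*(b) $\max_{i,j}\hat V_{ij}^2\lesssim n^{\gamma-1}$;*

*(c) $\big\|\hat V^\top\operatorname{diag}(h)\hat V-n^{-1}\sum_ih_i\omega(i)\,I\big\|=o(1)$.*

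*Proof.* Steps 2 and 3 adapt the resolvent argument of [9] to the vector equation of [1].

**Step 1: the variational problem.** Write $\langle u,v\rangle=\sum_a\pi_au_av_a$, for which $\mathcal S$ is symmetric. Put $\Psi(g)=1/g+\mathcal Sg$, with operations taken coordinatewise.

The objective in (4.1) is convex with compact sublevel sets, so it has a minimizer $y$. The optimality conditions give multipliers $\pi_a\omega_a\ge0$ that sum to one and satisfy $\omega=y^2\mathcal S\omega$. Thus $\omega>0$, and complementary slackness gives $\Psi(y)=R\mathbf 1$. Every minimizer also minimizes the strictly convex function $\langle\omega,\Psi(\cdot)\rangle$, so $y$ is unique. By the Perron–Frobenius theorem, the symmetric operator
$$\mathcal L\zeta=\zeta/y^2-\mathcal S\zeta$$
has kernel spanned by $\omega$. In particular, $\omega$ is unique.

It follows that $R$, $y$ and $\omega$ are continuous in $(\pi,S)$, which ranges over a compact set. Arguing along subsequences, we may assume that $(\pi,S)$ converges and use the limiting values below. This changes all quantities by $o(1)$ and also gives uniformity over snapshots.

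Next, $y$ is an isolated complex solution of $\Psi(g)=R\mathbf 1$. If $y+\zeta$ is a nearby solution, then
$$\mathcal L\zeta=\zeta^2/y^3+O(\|\zeta\|^3).$$
This first gives $\zeta=\beta\omega+O(\|\zeta\|^2)$ for some $\beta\in\mathbb C$. Pairing with $\omega$ gives $\beta^2\langle\omega,\omega^2/y^3\rangle=O(\|\zeta\|^3)$, which forces $\zeta=0$ when $\zeta$ is small.

By compactness, we can therefore fix $0<\delta<\min_ay_a/4$ and $\epsilon>0$ with the following property. If $g$ is a positive vector, or if $\|g-y\|_\infty\le2\delta$, then
$$\|\Psi(g)-R\mathbf 1\|_\infty\le2\epsilon\quad\Longrightarrow\quad\|g-y\|_\infty\le\delta/2. \tag{A.9}$$

Put $H=(A-P)/q$, whose diagonal is deterministic and $o(1)$. By (K1), and by (K3) with $x_i=y_a$ on block $a$, with high probability
$$\|H\|\lesssim1,\qquad\lambda_{d+1}(A)/q\le\lambda_1(H)\le R+o(1). \tag{A.10}$$

**Step 2: an approximate equation for the resolvent.** Let $\eta=n^{\gamma-1}$. Let $z$ range over a grid of spacing $\asymp n^{-3}$ on $[R-\epsilon,R+\epsilon]+\mathrm i\eta$, including its endpoints. Put $G=(z-A/q)^{-1}$. A superscript $(i)$ means that vertex $i$ is deleted from the graph. Let $\Gamma_i=\max\{1,\max_{j,l}|G^{(i)}_{jl}|\}$. Each row of $G^{(i)}$ has squared norm $|\operatorname{Im}G^{(i)}_{jj}|/\eta\le\Gamma_i/\eta$.

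Write the off-diagonal part of column $i$ of $A/q$ as $u=\xi+\bar u$, where $\bar u=\mathbb Eu$. The vector $\xi$ is independent of $G^{(i)}$. For deterministic $v$, Bernstein's inequality gives, with high probability,
$$|v^\top\xi|\lesssim\|v\|_2\sqrt{\frac{\log n}n}+\|v\|_\infty\frac{\log n}q\lesssim\|v\|_\infty\sqrt{\log n}. \tag{A.11}$$

We claim that, with high probability, for all $i$ and all grid points,
$$\|G^{(i)}u\|_\infty+\Big|u^\top G^{(i)}u-\sum_{j\ne i}(\mathbb E\xi_j^2)\,G^{(i)}_{jj}\Big|\lesssim\Gamma_i\Big(\frac{\log n}{\sqrt{n\eta}}+\frac{\log^{3/2}n}q\Big)=o(\Gamma_i). \tag{A.12}$$
The first bound in (A.11) controls $G^{(i)}\xi$. For the off-diagonal part of $\xi^\top G^{(i)}\xi$, decouple by (K5), then apply the first bound in (A.11) to the inner sum and the second to the outer sum. The diagonal part deviates from its mean by $O(\Gamma_i\sqrt{\log n}/q)$, again by Bernstein's inequality.

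For the terms involving $\bar u$, let $b$ be the uniform probability vector on the other vertices in the block of $i$. Then $\bar u=P^{(i)}b/q$. Put $b'=(z-H^{(i)})b$, so that $\|b\|+\|b'\|\lesssim n^{-1/2}$. We have
$$G^{(i)}\bar u=G^{(i)}b'-b,\qquad\bar u^\top G^{(i)}\bar u=b'^\top G^{(i)}b'-b^\top b'-\bar u^\top b.$$
Thus $\|G^{(i)}\bar u\|_\infty\lesssim\sqrt{\Gamma_i/(n\eta)}$ and $|\bar u^\top G^{(i)}\bar u|\lesssim1/(n\eta)+q/n$. Applying (A.11) to $\xi^\top G^{(i)}\bar u$ completes the proof of (A.12).

Now use the resolvent identities, valid for $j,l\ne i$,
$$\frac1{G_{ii}}=z-u^\top G^{(i)}u,\qquad G_{ij}=G_{ii}(G^{(i)}u)_j,\qquad G^{(i)}_{jl}=G_{jl}-\frac{G_{ji}G_{il}}{G_{ii}}.$$
Suppose that at some grid point
$$\max_{j,l}|G_{jl}|\lesssim1,\qquad\min_i|G_{ii}|\gtrsim1. \tag{A.13}$$
The third identity gives $\Gamma_i\lesssim1$. The second then gives $G_{ij}=o(1)$, and hence $G^{(i)}_{jj}=G_{jj}+o(1)$. Let $g_a$ be the average of $G_{ii}$ over $I_a$. The first identity becomes $1/G_{ii}=z-(\mathcal Sg)_a+o(1)$ for $i\in I_a$. Therefore (A.13) implies
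$$G_{ij}=g_a\mathbb 1_{i=j}+o(1)\quad(i\in I_a),\qquad\Psi(g)=z\mathbf 1+o(1). \tag{A.14}$$

**Step 3: proof of (a) and (b).** Let $\Lambda(z)=\max|G_{ij}-y_a\mathbb 1_{i=j}|$, where the maximum is over $a$, $i\in I_a$ and $j$.

Start at $z_0=R+\epsilon+\mathrm i\eta$. The top $d$ eigenvalues of $A/q$ are of order $q$. By (A.10), the others lie in a bounded interval to the left of $R+\epsilon/2$. By (A.2), each row of $\hat U$ has norm $o(1)$. It follows that $\|G\|\lesssim1$, $\operatorname{Re}G_{ii}\gtrsim1$ and $\operatorname{Im}G_{ii}=O(\eta)$. Thus (A.14) holds at $z_0$, and (A.9) applied to the positive vector $\operatorname{Re}g$ gives $\Lambda(z_0)\le\delta$.

At any grid point, $\Lambda\le2\delta$ implies (A.13), and then $\Lambda\le\delta$ by (A.14) and (A.9). Between neighboring grid points, $\Lambda$ changes by $O(n^{-3}\eta^{-2})=o(1)$. By induction, $\Lambda\le\delta$ on the whole grid.

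Fix $\tau\in(0,\epsilon/2)$ and take $\operatorname{Re}z\in[R-2\tau,R-\tau]$. Since $\operatorname{Re}g$ is positive, (4.1) gives $\max_a\Psi(\operatorname{Re}g)_a\ge R$. On the other hand $\Psi(g)=z\mathbf 1+o(1)$, and $\Psi$ is Lipschitz near $y$. Hence $\|\operatorname{Im}g\|_\infty\gtrsim\tau$. All the imaginary parts have the same sign, so $|\operatorname{Im}\operatorname{tr}G|\gtrsim\tau n$. This extends between grid points by continuity. Integrating over the interval gives
$$\tau^2n\lesssim\#\{j:\lambda_j(A)/q\ge R-3\tau\}+n\eta/\tau.$$
Since $d+k=o(n)$, we get $\lambda_{d+k}(A)/q\ge R-3\tau$. As $\tau$ is arbitrary, this and (A.10) prove (a).

For (b), take the grid point nearest to the rescaled eigenvalue of column $j$. Then $\hat V_{ij}^2\le2\eta|\operatorname{Im}G_{ii}|\lesssim\eta$.

**Step 4: proof of (c).** Let $\bar h$ be the vector of block averages of $h$. After subtracting a constant from $h$, we may assume $\langle\bar h,\omega\rangle=0$. Then $\mathcal L\zeta=\bar h$ has a bounded solution. For a small fixed real $\tau$, put
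$$x_i=y_a+\tau\zeta_a+\tau y_a^2(h_i-\bar h_a),\qquad i\in I_a.$$
The block averages of $x$ are $y+\tau\zeta$, and Taylor expansion gives
$$\tau h_i+1/x_i+\big(\mathcal S(y+\tau\zeta)\big)_a=R+O(\tau^2).$$
By (K3), $\lambda_1(H+\tau\operatorname{diag}h)\le R+O(\tau^2)+o(1)$.

Every unit vector $v$ in the range of $\hat V$ has $v^\top Pv\lesssim1$ by (A.2). So (a) gives $v^\top Hv\ge R-o(1)$, and therefore
$$\tau\,v^\top\operatorname{diag}(h)v\le O(\tau^2)+o(1)$$
uniformly in $v$. Take both signs of $\tau$, and then let $|\tau|\to0$. ∎

**Lemma 3.** *Let $I_1,\dots,I_d$ partition the vertices, with sizes $n_a\gtrsim n$. Let $V,W\in\mathbb R^{n\times k}$ be deterministic, with spectral norms at most one and squared row norms at most $\mu k/n$, where $\mu\ge1$ and*
$$\mu^3\sqrt{k/n}+\mu^2/k\to0.$$
*Suppose the rows of $V$ sum to zero in each block. Suppose also that, in spectral norm and for some $\omega_a,\sigma\asymp1$,*
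$$\frac n{n_a}V_a^\top V_a=\omega_aI+o(1),\qquad\sum_a\omega_aW_a^\top W_a=\sigma^2I+o(1).$$
*Then, for a uniform block permutation $\Pi$,*
$$\Big\|\frac{n^{1/2}}{k^{3/2}}\|(\Pi V)^\top W\|_*-\frac{8\sigma}{3\pi}\Big\|_{L^2}\to0.$$

*Proof.* We use exchangeable pairs [16]. Passing to a subsequence, we may treat $\sigma$ as constant. Place row $i$ of $\Pi V$ in the first $k$ coordinates of $v_i\in\mathbb R^{2k}$, and row $i$ of $W$ in the last $k$ coordinates of $w_i\in\mathbb R^{2k}$, with zeros elsewhere. Put
$$\beta=\sqrt{n/k},\qquad N=\beta\sum_i(v_iw_i^\top+w_iv_i^\top).$$
If $\nu$ is the empirical eigenvalue distribution of $N$, the normalized nuclear norm in the statement equals $\int|x|\,d\nu$.

Fix $z$ with $\operatorname{Im}z>\max\{1,2\sigma\}$. Let $G=(z-N)^{-1}$, $g=\operatorname{tr}G/(2k)$ and $\chi=zg-1-\sigma^2g^2$. Both $k\times k$ diagonal blocks $G_{11}$ and $G_{22}$ have trace $kg$, and
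$$zg-1=\frac\beta k\sum_iw_i^\top Gv_i.$$

For $i,j$ in the same block, exchanging $v_i$ and $v_j$ preserves the joint law of the rows. It changes $N$ by
$$\Delta_{ij}=\beta\big[(v_j-v_i)(w_i-w_j)^\top+(w_i-w_j)(v_j-v_i)^\top\big],$$
which has rank at most two and norm $O(\mu/\beta)$. Marking quantities after the exchange by primes, we have
$$G'=G+G\Delta_{ij}G+O(\mu^2/\beta^2),\qquad\chi'=\chi+O(\mu/(\beta k)),$$
and $\mathbb E[\bar\chi\,w_i^\top Gv_i]=\mathbb E[\bar\chi'\,w_i^\top G'v_j]$.

Average over $j$ in the block of $i$ and sum over $i$. The term of order zero vanishes because $\sum_{j\in I_a}v_j=0$. Hence
$$\mathbb E[\bar\chi(zg-1)]=\mathbb E\Big[\bar\chi\sum_a\frac n{k^2n_a}\sum_{i,j\in I_a}Q_{ij}\Big]+O\Big(\frac{\mu^3}\beta+\frac{\mu^2}k\Big), \tag{A.15}$$
where
$$Q_{ij}=(w_i^\top Gw_i-w_i^\top Gw_j)(v_j^\top Gv_j-v_i^\top Gv_j)+(w_i^\top Gv_j-w_i^\top Gv_i)(w_i^\top Gv_j-w_j^\top Gv_j).$$

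The variable $\chi$ is bounded, and the expansion of $Q_{ij}$ has three kinds of terms.

* Six terms contain a factor involving both $i$ and $j$. The squared moduli of such a factor sum over $i,j$ to at most $\|G\|_F^2\le2k$. The other factor is at most $\mu k/n$. By Cauchy–Schwarz, these terms contribute $O(\mu/\sqrt k)$ to (A.15).
* The term $(w_i^\top Gv_i)(w_j^\top Gv_j)$ sums over $I_a\times I_a$ to a number of modulus at most $2k\|(\Pi V)_a^\top W_a\|_F^2$. By (A.5), it contributes $O(k/n)$.
* The remaining term gives
$$\frac1{k^2}\sum_a\operatorname{tr}(G_{22}W_a^\top W_a)\operatorname{tr}\Big(G_{11}\frac n{n_a}V_a^\top V_a\Big)=\sigma^2g^2+o(1).$$

It follows that $\mathbb E|\chi|^2\to0$. One root of $zg-1-\sigma^2g^2=0$ is the Stieltjes transform of the semicircle law of variance $\sigma^2$. The other has modulus greater than $2/\sigma$, whereas $|g|<1/(2\sigma)$. Since $z$ was arbitrary in an open set, $\nu$ converges weakly in probability to this semicircle law.

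Finally, (A.5) gives $\mathbb E\int x^2d\nu\le\sigma^2+o(1)$, while $\mathbb E\int\min\{x^2,4\sigma^2\}\,d\nu\to\sigma^2$. Hence $\mathbb E\int(|x|-2\sigma)_+^2\,d\nu\to0$. The bounded variable $\int\min\{|x|,2\sigma\}\,d\nu$ converges in probability to $8\sigma/(3\pi)$. Together these prove convergence in $L^2$. ∎

### A.4 Proof of Theorem 4

Statement 1 says that $\theta+\kappa\to0$. By Theorem 2, it implies statements 2 and 3.

For the converse, take $d=r=1$. For constants $0<a<b\le1/2$, let $\mathcal N(a,b)$ be the dynamic network with $X_t=a\sqrt\rho\,\mathbf 1$ for $t\le T_1=\lfloor T/2\rfloor$ and $X_t=b\sqrt\rho\,\mathbf 1$ afterwards. Its distance matrix depends only on $b-a$. A snapshot at level $x$ has $\omega=1$ and spectral edge $R(x)=2x\sqrt{1-\rho x^2}$.

Let $e$ be a unit vector orthogonal to $\mathbf 1$ and constant on each of the two time intervals. Let $\tau=T_1(T-T_1)/T^2\in[2/9,1/4]$. Theorem 3 gives
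$$\frac{\hat B}{T\rho}=\tau\Big[(b-a)^2+\frac{8\kappa}{3\pi}\big(\sqrt{R(b)}-\sqrt{R(a)}\big)^2\Big]ee^\top+\theta J\operatorname{diag}(R_t)J+E, \tag{A.16}$$
where $R(a)J\preceq J\operatorname{diag}(R_t)J\preceq R(b)J$.

Suppose statement 1 fails. Along a subsequence, $(\theta,\kappa)/(1+\theta+\kappa)\to(\gamma_1,\gamma_2)\ne(0,0)$. Define the normalized length $L$ of an estimated mirror by
$$L^2=\frac{\|\hat M\|_F^2}{T\rho(1+\theta+\kappa)}=\frac{\lambda_1(\hat B)}{T\rho(1+\theta+\kappa)}.$$
For a small fixed $\epsilon$, call $\mathcal N(\epsilon,2\epsilon)$ and $\mathcal N(\epsilon,3\epsilon)$ the low networks. Call $\mathcal N(\frac14,\frac14+\epsilon)$ and $\mathcal N(\frac14,\frac14+2\epsilon)$ the high networks. By (A.16), up to $o_P(1)$ and with absolute constants $c,C$,
$$c\gamma_2\epsilon\le L^2\le C\epsilon\quad\text{(low)},\qquad c\gamma_1\le L^2\le C(\gamma_1+\epsilon^2)\quad\text{(high)}.$$

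If $\gamma_1>0$, take the pair of low networks and add the first high network. If $\gamma_1=0$, take the pair of high networks and add the first low network. In either case we obtain a well separated collection with $m=3$, $K=2$ and $c_\star=\epsilon\sqrt{\tau\rho}$. The members of the pair lie in different clusters, and the added network has the same mirror as the first member.

For $\epsilon$ small enough, with probability tending to one along the subsequence, the estimated mirror of the added network is more than three times as long as either of the other two. This contradicts statement 2. By the triangle inequality, the two members of the pair are then the closest, and Algorithm 1 merges them. This contradicts statement 3.

For the last claim, $k/\min\{T,n^{1/3}\}\to\infty$ implies $q(\theta+\kappa)\to\infty$. Evaluating (A.16) at $e$ for $\mathcal N(\frac14,\frac12)$ gives $\|\hat M\|_F^2/\|M\|_F^2-1\gtrsim\theta+\kappa$ with probability tending to one. Now use $\operatorname{dist}(\hat M,M)\ge\|\hat M\|_F-\|M\|_F$. ∎

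### A.5 Proof of Proposition 1

Fix a set $\mathcal H$ of $k$ vertices. Let $f_i=\alpha$ on $\mathcal H$ and $f_i=1$ elsewhere. Put $X_t=x_t\sqrt\rho\,f$, where $x_t=1$ for $t\le T_1=\lfloor T/2\rfloor$ and $x_t=\epsilon$ afterwards. We choose the constant $\alpha$ large and then $\epsilon$ small. With $e$ as above, $B=\lambda ee^\top$ and $\lambda\asymp T\rho$. The bounds below hold with probability tending to one, uniformly for each snapshot or pair of snapshots.

Consider a snapshot with $x_t=1$. Write $A-P=E_0+E_1$, where $E_0$ is block diagonal with respect to $(\mathcal H,\mathcal H^c)$ and $E_1$ is block off-diagonal. Let $N$ be the $k\times(n-k)$ block of $E_1$. Since $k=o(n)$, applying (K1) to each diagonal block gives $\|E_0\|\le C_0q$ with $C_0$ independent of $\alpha$. Set $\alpha=36C_0^2$. Then $\|N\|\lesssim q$, and
$$\mathbb ENN^\top=(1+o(1))\alpha q^2I,\qquad\mathbb E\|NN^\top-\mathbb ENN^\top\|_F^2\lesssim k^2n\rho^2+kn\rho=o(kq^4).$$
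Thus at least $0.9k$ singular values of $N$ exceed $3C_0q$. By Weyl's inequality, $\lambda_j(A)\ge2C_0q$ for $j\le0.9k$.

Intersect the span of eigenvectors $2,\dots,\lfloor0.9k\rfloor$ with $f^\perp$. This space has dimension at least $0.8k$, and its unit vectors satisfy
$$2C_0q\le v^\top(A-P)v\le C_0q+2\|N\|\,\|v_{\mathcal H}\|.$$
Hence $\|v_{\mathcal H}\|\gtrsim1$. The $k\times k$ submatrix $\hat Z_{\mathcal H}$ therefore has at least $0.8k$ singular values that are $\gtrsim\sqrt q$.

For distinct $s,t\le T_1$, the product $\hat Z_{s,\mathcal H}^\top\hat Z_{t,\mathcal H}$ consequently has at least $0.6k$ singular values that are $\gtrsim q$. The rows in $\mathcal H^c$ are exchangeable. Removing their mean is a change of rank one, so (A.5) gives
$$\|\hat Z_{s,\mathcal H^c}^\top\hat Z_{t,\mathcal H^c}\|_*=O_P\big(q(1+k^{3/2}n^{-1/2})\big)=o_P(kq).$$
It follows that $\|\hat Z_s^\top\hat Z_t\|_*\ge c_0kq$ for a constant $c_0$ independent of $\epsilon$. The same bound holds for $s=t\le T_1$. By Markov's inequality, it holds for a fraction $1-o_P(1)$ of the pairs in the first interval.

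For $s\le T_1<t$, (K1) gives $\|\hat Z_s^\top\hat Z_t\|_*\le C_1\sqrt\epsilon\,kq$ with high probability, where $C_1$ is independent of $\epsilon$. Pairs within the second interval contribute nonnegatively to $\sum_{s,t}e_se_t\|\hat Z_s^\top\hat Z_t\|_*$. The remainders in (A.3) have $L^2$ norm $O(q^{3/2})=o(kq)$. Since $|e_t|\asymp T^{-1/2}$, choosing $\epsilon$ small and using (A.1) gives
$$e^\top(\hat B-B)e\gtrsim T\rho\,k/q.$$
Finally, $\|\hat M\|_F^2\ge e^\top\hat Be$ and $\|M\|_F^2=e^\top Be\asymp T\rho$, which proves the proposition. ∎
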